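# Condensation and Mean-field Generalization Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aminian, Cohen and Szpruch showed that KL-regularized one-hidden layer networks in the mean-field regime have weak generalization error $\mathcal O(1/n)$ when the regularizing potential grows faster than the eighth power of the parameters. We determine how far this condition can be relaxed for ReLU regression with bounded data. Every superquadratic potential gives $\mathcal O(1/n)$, while under a subquadratic potential the error need not tend to zero. For the quadratic potential, which corresponds to weight decay, the rate $\mathcal O(1/n)$ holds for all bounded data distributions if and only if the input dimension $q$ is at most four. Up to logarithms, the worst-case rate is $n^{-8/9}$ for $q=5$ and $n^{-(q+2)/(2q-2)}$ for even $q\ge6$. In the remaining dimensions we find the exponent to within $0.01$.

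## 1 Introduction

In the mean-field description of a wide neural network (NN), training selects a probability measure over the parameters of one neuron. Noisy gradient descent is then a gradient flow for the empirical risk plus a Kullback–Leibler (KL) penalty with respect to a prior $e^{-U}$ (Mei et al., 2018; Hu et al., 2021). Aminian et al. (2023) proved that the minimizer of this objective has an expected gap of order $1/n$ between its population and training risks. Their result holds in every input dimension and allows ReLU neurons with unbounded weights.

It requires, however, that $U(\theta)/|\theta|^8\to\infty$. The standard choice is weight decay, for which $U$ is quadratic and the prior is Gaussian. We ask whether the rate $1/n$ extends to this case.

The answer depends on the dimension. A ReLU neuron is quadratic in its parameters, so a fraction $T^{-2}$ of neurons of size $T$ makes a finite contribution to the output. Under a Gaussian prior it also has a finite KL cost. As $T\to\infty$, these neurons form a *condensate*, on which the penalty is linear and provides no stability. Our results describe when a condensate can form and how much noise it can fit.

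- **Fast rates.** The rate $\mathcal O(1/n)$ holds for every superquadratic potential, and for the Gaussian prior when $q\le4$ (Theorem 3.2).
- **Counterexamples.** For every $q\ge5$ and every regularization strength, we construct one bounded data distribution, independent of $n$, on which the Gaussian prior gives a polynomially slower rate (Theorem 4.1). Subquadratic potentials can overfit completely (Proposition 4.3).
- **Sharpness.** We prove an upper bound whose exponent matches the construction for $q=5$ and for all even $q\ge6$ (Theorem 3.4). For odd $q\ge7$ a gap of at most $0.01$ remains.

## 2 Preliminaries

**Notation:** We write $|\cdot|$ for the Euclidean norm and $m(F)=\int F\,dm$. The unit sphere of $\mathbb R^q$ is $\mathbb S$, with uniform probability measure $d\omega$. We set $\varphi_w(x)=(w\cdot x)_+$ and $\delta_v^2F(u)=F(u+v)+F(u-v)-2F(u)$. Throughout,
$$d=q-1,\qquad k=\frac{q-4}{2},\qquad\text{so that}\qquad d-k=\frac q2+1 .$$
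Positive constants $c,C$ may change from line to line. They depend only on $q$ and on the quantities $\lambda,B,U,L$ introduced below.

### 2.1 Problem formulation

**Assumption 1.** The observations $(X_i,Y_i)_{i\le n}$ are i.i.d. with law $\nu$ on $\mathbb R^q\times\mathbb R$, and $|X_i|\le1$, $|Y_i|\le B$.

This assumption is in force throughout. The empirical measure is $\nu_n$. The norms of $L^2(\nu)$ and $L^2(\nu_n)$ are $\|\cdot\|$ and $\|\cdot\|_n$.

**Model and risks:** A neuron has parameters $\theta=(a,w)\in\mathbb R^{1+q}$. For a probability measure $m$ with finite second moment, define
$$f_m(x)=\int a\,\varphi_w(x)\,m(d\theta),\qquad \mathrm R(f,\nu)=\frac12\int(y-f(x))^2\,d\nu,$$
$$\mathcal V(m,\nu)=\mathrm R(f_m,\nu)+\lambda\,\mathrm{KL}(m\|\gamma).$$
Here $\lambda>0$ is fixed; it equals $\sigma^2/2\beta^2$ in the notation of Aminian et al. (2023). The prior $\gamma\propto e^{-U}$ has a continuous potential and a finite second moment.

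We call $U$ *superquadratic* if $U(\theta)/|\theta|^2\to\infty$ and *subquadratic* if $U(\theta)/|\theta|^2\to0$. The *Gaussian prior* is $U=|\theta|^2/2$. Other isotropic variances reduce to this one by rescaling $y$ and $\lambda$.

**Learning algorithm:** A minimizer of $\mathcal V(\cdot,\nu_n)$ is called the *Gibbs measure*. With the Gaussian prior, the infimum of $\mathcal V$ need not be attained. We therefore treat all sufficiently accurate minimizers together.

**Definition 2.1.** A measurable training map $\nu_n\mapsto\hat m=\mathfrak m(\nu_n)$ is *admissible* if
$$\mathcal V(\hat m,\nu_n)\le\inf_m\mathcal V(m,\nu_n)+1/n .$$

Both our upper and our lower bounds hold for every admissible map, however small its optimization error.

**Generalization error:** The weak generalization error (WGE) is
$$\mathrm{gen}(\mathfrak m,\nu)=\mathbb E\big[\mathrm R(f_{\hat m},\nu)-\mathrm R(f_{\hat m},\nu_n)\big].$$

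### 2.2 Related works

**Generalization error in the mean-field regime:** Rademacher complexity arguments give rates $\mathcal O(n^{-1/2})$ with Gaussian priors (Chen et al., 2020; Nitanda et al., 2021). The faster rates we know of use stronger confinement. Aminian et al. (2023, 2024b) use potentials dominating $|\theta|^8$, Aminian et al. (2024a) assume bounded neurons, and Shang et al. (2026) treat Gaussian index models on a compact parameter space.

**Norm-constrained ReLU networks:** Least squares over a ball of the ReLU variation norm has minimax excess risk $n^{-(q+2)/(2q+1)}$, up to logarithms, where $q$ counts the bias coordinate (Parhi and Nowak, 2023; Yang and Zhou, 2024). Our predictors lie in such a ball, but these results do not use the entropy in the penalty. We show that the WGE has a strictly larger exponent in every dimension $q\ge2$. Appendix A credits the techniques we borrow.

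## 3 Upper bounds on generalization errors

In this section we first describe the population problem and then derive convergence rates. The proofs are in Appendix C.

### 3.1 The population problem

Let $\Delta(m)=\mathcal V(m,\nu)-\inf\mathcal V(\cdot,\nu)$.

**Lemma 3.1.** *Suppose the prior is Gaussian or $U$ is superquadratic. There is a sequence $m_i$ with $\Delta(m_i)\to0$ such that $f_{m_i}$ converges uniformly on the unit ball to a function $f_*$, with $|f_*|\le C$. Put*
$$g(w)=\lambda^{-1}\mathbb E\big[(Y-f_*(X))\varphi_w(X)\big],\qquad Z=\gamma\big(e^{ag(w)}\big).$$
*Then $c\le Z\le C$, and $m_*=Z^{-1}e^{ag(w)}\gamma$ satisfies $m_*(|\theta|^2)\le C$ and*
$$\Delta(m)=\tfrac12\|f_m-f_*\|^2+\lambda\,\mathrm{KL}(m\|m_*).\tag{1}$$
*For the Gaussian prior, the function $D=1-g^2$ is nonnegative and $C$-Lipschitz on $\mathbb S$, and*
$$\int_{\mathbb S}D(\omega)^{-q/2-1}\,d\omega\le C.\tag{2}$$

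It can happen that $f_*\neq f_{m_*}$, and the difference is the output of the condensate. Since $D$ is Lipschitz, (2) allows it to vanish only when $k>0$, and only on a set of dimension at most $k$.

### 3.2 Convergence rates

**Theorem 3.2 (WGE without condensation).** *Suppose one of the following holds:*

*(i) $U$ is superquadratic;*

*(ii) the prior is Gaussian and $q\le4$;*

*(iii) the prior is Gaussian, $q\ge5$, and $\mathbb P(|\omega\cdot X|<s|X|)\le Ls^{(q-4)/(q+2)}$ for all $\omega\in\mathbb S$ and $s\in(0,1]$.*

*Then every admissible map satisfies $|\mathrm{gen}(\mathfrak m,\nu)|\le C/n$. In cases (i) and (ii), the Gibbs measure exists for every sample.*

To treat arbitrary distributions when $q\ge5$, we show that the neurons on which $D$ is small lie close to a low-dimensional space. We identify functions with their values on the sample, in $(\mathbb R^n,\|\cdot\|_n)$.

**Lemma 3.3.** *Take the Gaussian prior, $q\ge5$ and $t\in(0,1]$. Set*
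$$N=t^{-k/2},\qquad \varrho=\min\{\sqrt t,\,tN\},\qquad\eta=\sqrt{t\varrho}.$$
*For every sample there is a subspace $E\subset\mathbb R^n$, with $\dim E\le CN\log(2N)$, such that for all $\omega\in\mathbb S$,*
$$\operatorname{dist}(\varphi_\omega,E)\le\begin{cases}C\eta&\text{if }D(\omega)\le t,\\ C\sqrt{D(\omega)}&\text{if }D(\omega)>t.\end{cases}$$

**Theorem 3.4 (WGE with the Gaussian prior).** *Let $\alpha_5=8/9$ and $\alpha_q=\frac{q+2}{2q-2}$ for $q\ge6$. With the Gaussian prior, $q\ge5$ and $n\ge3$, every admissible map satisfies*
$$|\mathrm{gen}(\mathfrak m,\nu)|\le Cn^{-\alpha_q}\log n .$$

## 4 Lower bounds on generalization errors

We now show that the loss of rate in Theorem 3.4 occurs. The proofs are in Appendix D. For $q\ge5$, define
$$\bar\alpha_q=\frac{q+2}{2q-2}\quad(q\text{ even}),\qquad \bar\alpha_q=\frac{q^2-q-4}{2(q-2)^2}\quad(q\text{ odd}).$$

**Theorem 4.1 (WGE under condensation).** *Take the Gaussian prior, $q\ge5$ and any $\lambda>0$. There are $B=B(q,\lambda)$ and a distribution $\nu$ satisfying Assumption 1 such that, for all sufficiently large $n$ and every admissible map,*
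$$\mathrm{gen}(\mathfrak m,\nu)\ge c\,n^{-\bar\alpha_q}(\log n)^{-10}.$$

We have $\bar\alpha_q=\alpha_q$ for $q=5$ and for even $q$. For odd $q\ge7$,
$$\bar\alpha_q-\alpha_q=\frac{q-4}{2(q-1)(q-2)^2}\le0.01 .$$
The worst-case exponent for the Gaussian prior is therefore as follows.

| $q$ | $\le4$ | $5$ | $6$ | $7$ | $8$ | $10$ | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| exponent | $1$ | $8/9$ | $4/5$ | in $[0.75,0.76]$ | $5/7$ | $2/3$ | $\to1/2$ |

The construction makes $D$ vanish on a sequence of increasingly fine lattices while keeping the integral (2) finite. The population solution places a condensate on all of them. Moving its mass between lattice points costs nothing to first order, so training can use each point as a free parameter for fitting noise.

The lower bound also applies to exact Gibbs measures covered by Aminian et al. (2023).

**Corollary 4.2.** *Let $\nu$ be as in Theorem 4.1 and $U_\delta=|\theta|^2/2+\delta|\theta|^{10}$. For each large $n$ there is $\delta_n>0$ such that the Gibbs measure for $U_\delta$ satisfies the bound of Theorem 4.1 whenever $0<\delta\le\delta_n$.*

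Hence no $\mathcal O(1/n)$ bound holds uniformly as the additional confinement is removed. Below quadratic growth, generalization can fail altogether.

**Proposition 4.3 (Subquadratic potentials).** *Let $U$ be subquadratic and $q\ge2$. Let $X$ be uniform on $\mathbb S$ and $Y$ an independent uniform sign. Every admissible map satisfies $\mathrm{gen}(\mathfrak m,\nu)\ge1/2-1/n$.*

## 5 Conclusions and future works

For ReLU regression with bounded data, quadratic growth of the potential is the boundary of the $\mathcal O(1/n)$ theory. On the boundary, the rate survives exactly up to input dimension four.

We have not determined the exact exponent for odd $q\ge7$, the logarithmic factors, or the dependence on $\lambda$. Our example has inputs concentrated near hyperplanes, and Theorem 3.2(iii) shows that some such concentration is necessary. It would be interesting to find the rates under weaker anti-concentration conditions, and for other losses.

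## References

- G. Aminian, S. N. Cohen, Ł. Szpruch (2023). Mean-field analysis of generalization errors. arXiv:2306.11623.
- G. Aminian, Y. He, G. Reinert, Ł. Szpruch, S. N. Cohen (2024a). Generalization error of graph neural networks in the mean-field regime. *ICML*.
- G. Aminian, Ł. Szpruch, S. N. Cohen (2024b). Understanding transfer learning via mean-field analysis. arXiv:2410.17128.
- S. Arya, G. D. da Fonseca, D. M. Mount (2012). Polytope approximation and the Mahler volume. *SODA*.
- S. Arya, G. D. da Fonseca, D. M. Mount (2023). Optimal area-sensitive bounds for polytope approximation. arXiv:2306.15648.
- F. Bach (2017). Breaking the curse of dimensionality with convex neural networks. *JMLR*.
- P. Bartlett, O. Bousquet, S. Mendelson (2005). Local Rademacher complexities. *Ann. Statist.*
- F. Bolley, C. Villani (2005). Weighted Csiszár–Kullback–Pinsker inequalities and applications to transportation inequalities. *Ann. Fac. Sci. Toulouse*.
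- J. Borwein, A. Lewis (1993). Partially-finite programming in $L_1$ and the existence of maximum entropy estimates. *SIAM J. Optim.*
- Z. Chen, Y. Cao, Q. Gu, T. Zhang (2020). A generalized neural tangent kernel analysis for two-layer neural networks. *NeurIPS*.
- I. Csiszár (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.*
- D. Haussler, E. Welzl (1987). $\varepsilon$-nets and simplex range queries. *Discrete Comput. Geom.*
- K. Hu, Z. Ren, D. Šiška, Ł. Szpruch (2021). Mean-field Langevin dynamics and energy landscape of neural networks. *Ann. Inst. H. Poincaré Probab. Statist.*
- M. Ledoux, M. Talagrand (1991). *Probability in Banach Spaces*. Springer.
- C. Léonard (2010). Entropic projections and dominating points. *ESAIM Probab. Stat.*
- J. Matoušek (1996). Improved upper bounds for approximation by zonotopes. *Acta Math.*
- S. Mei, A. Montanari, P.-M. Nguyen (2018). A mean field view of the landscape of two-layer neural networks. *PNAS*.
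- A. Nitanda, D. Wu, T. Suzuki (2021). Particle dual averaging: optimization of mean field neural network with global convergence rate analysis. *NeurIPS*.
- G. Ongie, R. Willett, D. Soudry, N. Srebro (2020). A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*.
- R. Parhi, R. Nowak (2023). Near-minimax optimal estimation with shallow ReLU neural networks. *IEEE Trans. Inform. Theory*.
- Z. Shang, T. Wakayama, G. Lecué, T. Suzuki (2026). The geometry of statistical feature learning in mean-field Langevin dynamics. arXiv:2606.31429.
- Y. Yang, D.-X. Zhou (2024). Nonparametric regression using over-parameterized shallow ReLU neural networks. *JMLR*.

## Appendix A: Other related works

**Entropy minimization:** It is classical that entropy problems with unbounded constraint functions can have no solution, or a solution with a singular part (Csiszár, 1984; Borwein and Lewis, 1993; Léonard, 2010). Our $m_*$ is an analogue of Csiszár's generalized I-projection. A dimension threshold governed by the convergence of an integral such as (2) is familiar from Bose–Einstein condensation. What we add is the effect on statistical rates.

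**Convex approximation:** The proof of Lemma 3.3 adapts an idea of Arya et al. (2012, 2023). They split the problem according to whether a local convex set or its dual has large volume, and use a hitting set in each case. The local linearity of ReLU neurons in their weights is exploited in the zonoid approximation of Matoušek (1996), which Bach (2017) applied to NNs.

**Other tools:** Our localization follows Bartlett et al. (2005). The Fourier-slice calculation in Lemma D.3 uses the link between ReLU networks and the Radon transform, as in Ongie et al. (2020).

## Appendix B: Preliminaries

**Entropy inequalities.** The Donsker–Varadhan inequality is $m(F)\le\mathrm{KL}(m\|m')+\log m'(e^F)$. Let $F\ge0$ be integrable under both measures and let $\tau>0$. Apply the inequality to $\tau F$ times the sign of $m-m'$, and use $\log z\le z-1$ and $e^z\le1+z+z^2e^{|z|}/2$. This gives a weighted Pinsker inequality of the type in Bolley and Villani (2005):
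$$\int F\,d|m-m'|\le\frac{\mathrm{KL}(m\|m')}\tau+\frac\tau2\,m'\big(F^2e^{\tau F}\big).\tag{3}$$

**Symmetrization and contraction.** Let $\varepsilon_i$ be independent uniform signs, independent of the sample, and let $\xi(h)=\langle\varepsilon,h\rangle_n=n^{-1}\sum_i\varepsilon_ih(X_i)$. Write $\|\cdot\|_{L^4}$ for the fourth-moment norm of a random variable. Let $\mathcal H$ be a class of continuous functions. Suppose $F(\cdot,x,y)$ vanishes at $0$ and is $K$-Lipschitz on an interval containing $0$ and all values of these functions. By Ledoux and Talagrand (1991, Lemma 6.3 and Theorem 4.12),
$$\Big\|\sup_{h\in\mathcal H}\big|(\nu-\nu_n)\big(F(h(x),x,y)\big)\big|\Big\|_{L^4}\le4K\Big\|\sup_{h\in\mathcal H}|\xi(h)|\Big\|_{L^4}.\tag{4}$$
The same contraction theorem gives
$$\Big\|\sup_{\omega\in\mathbb S}|\xi(\varphi_\omega)|\Big\|_{L^4}\le2\Big\|\,\Big|\frac1n\sum_i\varepsilon_iX_i\Big|\,\Big\|_{L^4}\le Cn^{-1/2}.\tag{5}$$

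**Convex geometry.** We use three standard facts in $\mathbb R^d$.

- *John's theorem.* Every convex body $P$ satisfies $p_0+K\subset P\subset p_0+dK$ for a point $p_0$ and a centred ellipsoid $K$. One may take $p_0=0$ if $P=-P$.
- *The $\epsilon$-net theorem* (Haussler and Welzl, 1987). For any probability measure and $\epsilon\in(0,1]$, some set of at most $C\epsilon^{-1}\log(2/\epsilon)$ points meets every ellipsoid of measure at least $\epsilon$.
- *The mean value theorem.* For a finite convex function $H$, we have $H(u+v)-H(u)=p\cdot v$ for some $s\in(0,1)$ and some subgradient $p\in\partial H(u+sv)$.

## Appendix C: Proofs and details from Section 3

For all distributions $\nu'$ as in Assumption 1, $\mathcal V(\gamma,\nu')$ is at most a constant $C_0$. Put
$$\mathcal M=\{m:\lambda\,\mathrm{KL}(m\|\gamma)\le C_0+1\}.$$
This set contains all values of admissible maps, and all $m$ with $\Delta(m)\le1$. The Donsker–Varadhan inequality with $F=|\theta|^2/4$ gives $m(|\theta|^2)\le C$ on $\mathcal M$. Hence the functions $f_m$, $m\in\mathcal M$, are uniformly bounded and Lipschitz on the unit ball.

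**Proof of Lemma 3.1.** By Arzelà–Ascoli, there is a minimizing sequence in $\mathcal M$ with $f_{m_i}\to f_*$ uniformly. Then $\mathrm{KL}(m_i\|\gamma)$ has a limit $H_*\le C$, and $\inf\mathcal V(\cdot,\nu)=\mathrm R(f_*,\nu)+\lambda H_*$. Write $r(x,y)=y-f_*(x)$, so that $\nu(rf_m)=\lambda m(ag)$.

Take $m$ with finite KL divergence and $s\in(0,1)$. Evaluate $\mathcal V$ at $(1-s)m_i+sm$, use convexity of KL, and let $i\to\infty$:
$$\mathrm R(f_*,\nu)+\lambda H_*\le\mathrm R\big(f_*+s(f_m-f_*),\nu\big)+\lambda(1-s)H_*+\lambda s\,\mathrm{KL}(m\|\gamma).$$
Differentiating at $s=0$ gives
$$m(ag)-\mathrm{KL}(m\|\gamma)\le\lambda^{-1}\nu(rf_*)-H_*,$$
with equality in the limit along $m_i$. The supremum of the left side is $\log Z$. Indeed, it is at most $\log Z$ by Donsker–Varadhan, and the normalized restrictions of $e^{ag}\gamma$ to growing balls approach this value. Thus $\log Z=\lambda^{-1}\nu(rf_*)-H_*\in[-C,C]$.

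Now $\mathrm{KL}(m\|m_*)=\mathrm{KL}(m\|\gamma)-m(ag)+\log Z$, and expanding the square in $\mathrm R$ gives (1). In particular $\mathrm{KL}(m_i\|m_*)\to0$. So $m_i\to m_*$ in total variation, and $m_*(|\theta|^2)\le C$ by Fatou's lemma.

For the Gaussian prior, integrating over $a$ and then over $|w|$ yields
$$Z\,m_*(|w|^2)=q\int_{\mathbb S}D^{-q/2-1}\,d\omega,$$
where the integrand is $+\infty$ if $D\le0$. This proves (2), and shows that $D>0$ almost everywhere. Since $r$ is bounded, $g$ and $D$ are Lipschitz on $\mathbb S$, and so $D\ge0$ everywhere. ∎

Define
$$\mathcal H_s=\{f_m-f_*:\ m\in\mathcal M,\ \Delta(m)\le s\},\qquad\Psi(s)=\Big\|\sup_{h\in\mathcal H_s}|\xi(h)|\Big\|_{L^4}.$$

**Lemma C.1.** *Suppose $s_0\ge1/n$, $\delta\ge0$, and $\Psi(s)\le C(\sqrt{s_0s}+\delta s)$ for all $s\ge s_0$. Then every admissible map satisfies $-1/n\le\mathrm{gen}(\mathfrak m,\nu)\le C(s_0+\delta^4)$.*

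**Proof.** Let $\hat h=f_{\hat m}-f_*$ and $W=(\nu-\nu_n)(\hat h^2/2-r\hat h)$. Then $|W|\le C$. Since $f_*$ is deterministic, $\mathrm{gen}=\mathbb EW$.

Comparing $\hat m$ with $m_i$ in Definition 2.1 and letting $i\to\infty$ gives
$$0\le\Delta(\hat m)\le W+1/n .$$
This proves the lower bound. If $s\ge s_0$ and $s<W\le2s$, then $\hat h\in\mathcal H_{3s}$. By (4) and Markov's inequality, this event has probability at most
$$C\Psi(3s)^4/s^4\le C(s_0^2/s^2+\delta^4).$$
Multiply by $2s$ and sum over $s=2^is_0\le C$, $i\ge0$. ∎

**Proof of Theorem 3.2.** We first show that
$$m_*\big(e^{c|\theta|^2}\big)\le C.\tag{6}$$
In case (i), this follows from $|ag(w)|\le C|\theta|^2$.

In cases (ii) and (iii), put $b=\max\{0,\frac{q-4}{q+2}\}$. Let $\omega_0$ maximize $|g|$ on $\mathbb S$, and let $t_0=1-|g(\omega_0)|$. Choose the sign in $G(w)=|w|\mp g(w)\ge0$ so that $G(\omega_0)=t_0$. We have
$$(z+z')_++(z-z')_+-2z_+=(|z'|-|z|)_+.\tag{7}$$
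Since $G(\omega_0-v)\ge0$, it follows that for $|v|\le1/2$,
$$G(\omega_0+v)\le2t_0+\delta_v^2G(\omega_0)\le2t_0+C|v|^2+C\,\mathbb E\big(|v\cdot X|-|\omega_0\cdot X|\big)_+\le2t_0+C|v|^{1+b}.$$
On $\mathbb S$ we have $D\le2G$. For $q\ge2$, (2) therefore implies
$$\int_0^{1/2}(t_0+z^{1+b})^{-q/2-1}z^{q-2}\,dz\le C.$$
As $(1+b)(q/2+1)\ge q-1$, the integral diverges when $t_0\downarrow0$. Hence $t_0\ge c$. For $q=1$ this is immediate from (2). Thus $ag(w)\le(1-c)|\theta|^2/2$, which gives (6).

Apply (3) with $m'=m_*$, $F=|\theta|^2$ and $\tau=c\sqrt s$. By (1) and (6), if $m\in\mathcal M$ and $\Delta(m)\le s\le1$, then
$$\int|\theta|^2\,d|m-m_*|\le C\sqrt s .$$
For $s>1$ this follows from the second moment bounds.

Taking $m=m_i$ shows that $f_*=f_{m_*}$, so $m_*$ is the minimizer by (1). In cases (i) and (ii) the same argument applies to $\nu_n$, which proves existence of the Gibbs measure. Finally, (5) gives $\Psi(s)\le C\sqrt{s/n}$, and Lemma C.1 applies with $s_0=1/n$ and $\delta=0$. ∎

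**Proof of Lemma 3.3.** By (2) and Markov's inequality,
$$\int_{\mathbb S}\mathbf 1_{\{D\le\tau\}}\,d\omega\le C\tau^{d-k}\qquad(\tau>0).\tag{8}$$

*Step 1: directions with $D>t$.* For each dyadic $\tau\in[t,1]$, choose a maximal $\sqrt\tau$-separated subset of $\{D\le\tau\}$. The caps of radius $\sqrt\tau/3$ around its points are disjoint and lie in $\{D\le C\sqrt\tau\}$. By (8), it has at most $C\tau^{-k/2}$ points.

Include the corresponding neurons in $E$. There are at most $CN$ in total, because $k>0$. Since $|\varphi_\omega-\varphi_{\omega'}|\le|\omega-\omega'|$ on the unit ball, this proves the bound for $D(\omega)>t$.

*Step 2: local convex bodies.* Every $\omega$ is a positive multiple of a point on a face of $[-1,1]^q$. We treat each face and each sign of $g(\omega)$ separately, and add the resulting spaces. After relabelling, the face is $\{(1,u):u\in[-1,1]^d\}$. For $x=(x_0,x')$ and $u\in\mathbb R^d$, put
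$$\ell_x(u)=x_0+x'\cdot u,\qquad G(u)=|(1,u)|\mp g(1,u)\ge0,$$
$$H(u)=|u|^2+\int\ell_x(u)_+\,d(\nu+\nu_n).$$
It suffices to approximate $x\mapsto\ell_x(u)_+$ for those $u\in[-1,1]^d$ with $G(u)\le\sqrt q\,t$. Fix such a $u$. By (7) and the boundedness of $r$,
$$\delta^2_vH(u)=2|v|^2+\int\big(|x'\cdot v|-|\ell_x(u)|\big)_+\,d(\nu+\nu_n),\qquad\delta_v^2G(u)\le C\,\delta_v^2H(u).\tag{9}$$

The set $M=\{v:\delta_v^2H(u)\le t\}$ is a symmetric convex body. It contains the ball of radius $t/4$ and lies in the ball of radius $\sqrt t$. For $v\in M$, nonnegativity of $G$ gives $G(u+v)\le2G(u)+\delta_v^2G(u)\le C_1t$. Therefore
$$u+M\subset A:=\{u'\in[-2,2]^d:G(u')\le C_1t\},\qquad\operatorname{vol}A\le Ct^{d-k},$$
where the last bound follows from (8). The set $A$ does not depend on $u$.

Take a centred ellipsoid $J$ with $J\subset M\subset dJ$. Its semi-axes satisfy $ct\le\sigma_i\le\sqrt t$.

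We use two $\epsilon$-nets with $\epsilon=c/N$, for a small enough $c$. The net $\mathcal N_1$ is for the uniform measure on $A$. The net $\mathcal N_2$ is for the uniform measure on a centred ball of large constant radius. Both are independent of $u$ and have at most $CN\log(2N)$ points.

In each of the next two steps we find a vector $\chi\in[0,1]^n$, depending only on a net point, such that $e_i=\ell_{X_i}(u)_+-\chi_i\ell_{X_i}(u)$ satisfies
$$0\le e_i\le C\varrho,\qquad\frac1n\sum_ie_i\le t.\tag{10}$$
This proves the lemma. Indeed, (10) gives $\|e\|_n^2\le Ct\varrho=C\eta^2$, and for fixed $\chi$ the vectors $(\chi_i\ell_{X_i}(u))_i$ lie in a space of dimension at most $q$.

*Step 3: the case $\prod\sigma_i\ge Nt^d$.* Replace each $\sigma_i$ by $\min\{\sigma_i,tN\}$. The resulting ellipsoid $J'\subset J$ has radius at most $\varrho$. Its volume is at least $cNt^d$, since if one axis is shortened to $tN$, the others are still at least $ct$.

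Hence $u+J'/2$ occupies a fraction at least $cNt^k=c/N$ of $A$. It contains a point $u'=u+v$ of $\mathcal N_1$. Put $\chi_i=\mathbf 1\{\ell_{X_i}(u')>0\}$.

If $e_i\ne0$, then $\ell_{X_i}$ vanishes on the segment $[u,u']$, and $e_i=|\ell_{X_i}(u)|\le|X_i'\cdot v|$. Thus $0\le e_i\le\varrho$ and
$$e_i\le\big(|X_i'\cdot2v|-|\ell_{X_i}(u)|\big)_+ .$$
As $2v\in M$, (9) gives (10).

*Step 4: the case $\prod\sigma_i<Nt^d$.* Now every $\sigma_i$ is at most $CtN$, so $M$ has radius at most $C\varrho$. Consider the set of approximate subgradients
$$P=\{p:\ H(u+v)\ge H(u)+p\cdot v-t\ \text{ for all }v\}.$$
It is closed and convex. Testing with unit vectors $v$ shows that $|p|\le C$ on $P$.

Let $v\in\partial M$ and $\phi(s)=H(u+sv)-H(u)$, so that $\phi(1)+\phi(-1)=t$. By the mean value theorem, there are $s\in(0,1)$ and $p_+\in\partial H(u+sv)$ with $p_+\cdot v=\phi(1)$. At $u$, the corresponding supporting affine function lies below $H$ by $s\phi(1)-\phi(s)$. Convexity gives $\phi(s)\ge-s\phi(-1)$, so this gap is at most $t$. Hence $p_+\in P$.

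Symmetrically, some $p_-\in P$ has $-p_-\cdot v=\phi(-1)$. Thus $(p_+-p_-)\cdot v=t$. In particular, $P$ has positive width in every direction and is a convex body.

Take $p_0+K\subset P\subset p_0+dK$ from John's theorem. Let $\|\cdot\|_M$ be the norm with unit ball $M$. The width bound gives
$$\max_{p\in K}p\cdot v\ge\frac t{2d}\|v\|_M\qquad\text{for all }v .$$
So $K$ contains $ct$ times the polar of $J$, and $\operatorname{vol}K\ge ct^d/\prod\sigma_i\ge c/N$. Therefore some $p\in\mathcal N_2$ lies in $p_0+K/2$. Since $p+K/2\subset P$,
$$H(u+v)-H(u)-p\cdot v\ge-t+\frac t{4d}\|v\|_M\qquad\text{for all }v.\tag{11}$$

Let $u'$ be the unique minimizer of $z\mapsto H(z)-p\cdot z$; it depends only on $p$. At $v=u'-u$, the left side of (11) is nonpositive. Hence $\|u'-u\|_M\le4d$, and
$$|u'-u|\le C\varrho,\qquad H(u)-H(u')-p\cdot(u-u')\le t.\tag{12}$$
Since $p\in\partial H(u')$, the sum rule gives $p=p'+n^{-1}\sum_i\chi_iX_i'$. Here $\chi_i$ is a subgradient of $(\cdot)_+$ at $\ell_{X_i}(u')$, and $p'$ is a subgradient of the remaining convex part of $H$. Fix one such decomposition for each $p$.

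We have $\chi_i\ell_{X_i}(u')=\ell_{X_i}(u')_+$, and so
$$e_i=\ell_{X_i}(u)_+-\ell_{X_i}(u')_+-\chi_iX_i'\cdot(u-u')\in\big[0,|u-u'|\big].$$
The remaining part of $H$ contributes a nonnegative amount to the second expression in (12). This proves (10). ∎

**Proof of Theorem 3.4.** Apply Lemma 3.3 with $t=n^{-4/9}$ if $q=5$, and $t=n^{-2/(q-1)}$ if $q\ge6$. Then $\eta=t^{7/8}$ and $\eta=t^{3/4}$, respectively. In both cases,
$$N/n=\eta/\sqrt n=n^{-\alpha_q},\qquad t\ge n^{-1/2},\qquad\eta\ge n^{-1/2}.$$
Put $s_0=n^{-\alpha_q}\log n$. Below, $D$ is evaluated at $\omega=w/|w|$.

*Step 1: mass in the directions with $D>t$.* Let
$$F(\theta)=|\theta|^2\sqrt D\,\mathbf 1_{\{D>t\}},\qquad Q(\theta)=|\theta|^2/2-ag(w)\ge D|\theta|^2/4 .$$
For $\tau\le\sqrt t/8$, we have $\tau F\le Q/2$ and $F^2\le16Q^2/D$.

The function $Q$ is homogeneous of degree two. Under $m_*\propto e^{-Q}$, it therefore has the Gamma$(\frac{q+1}2,1)$ law and is independent of $\theta/|\theta|$. Also, $\omega$ has density $D^{-q/2}/Z$. By (2), $m_*(F^2e^{\tau F})\le C$.

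Taking $\tau=\min\{\sqrt s,\sqrt t\}/8$ in (3), we get
$$\int F\,d|m-m_*|\le C\big(\sqrt s+s/\sqrt t\big)\qquad\text{whenever }\Delta(m)\le s.\tag{13}$$

*Step 2: projection.* Condition on the sample, and let $\Pi$ be the orthogonal projection onto $E$. We have $|\xi(\Pi h)|\le\|\Pi\varepsilon\|_n\|h\|_n$. By the Khintchine and Minkowski inequalities, $\|\Pi\varepsilon\|_n$ has conditional $L^4$ norm at most $C\sqrt{\dim E/n}\le C\sqrt{s_0}$.

For the orthogonal part, set
$$\Xi=\sup_{\omega\in\mathbb S}\frac{|\xi((I-\Pi)\varphi_\omega)|}{\eta+\sqrt{D(\omega)}\,\mathbf 1_{\{D(\omega)>t\}}}.$$
Replace $\omega$ in the numerator by the nearest point of a $1/n$-net of $\mathbb S$ with at most $Cn^d$ points. This changes the numerator, and also $\|(I-\Pi)\varphi_\omega\|_n$, by at most $1/n\le\eta/\sqrt n$. Lemma 3.3, Hoeffding's inequality and a union bound now show that $\Xi$ has conditional $L^4$ norm at most $C\sqrt{\log n/n}$.

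Every $h\in\mathcal H_s$ is a uniform limit of functions $f_m-f_{m_i}$ with $\Delta(m),\Delta(m_i)\le s$. By (13) and the second moment bound on $\mathcal M$,
$$|\xi((I-\Pi)h)|\le\Xi\,\limsup_i\int\big(\eta|\theta|^2+F\big)\,d|m-m_i|\le C\,\Xi\,\big(\eta+\sqrt s+s/\sqrt t\big).$$

*Step 3: conclusion.* By (1) and (4), $\sup_{\mathcal H_s}\|h\|_n^2$ has $L^4$ norm at most $2s+C\Psi(s)$. Put $\delta=\sqrt{\log n/(nt)}$. Averaging the bounds of Step 2 over the sample gives
$$\Psi(s)\le C\sqrt{s_0\,(s+\Psi(s))}+C\big(s_0+\sqrt{s_0s}+\delta s\big).$$
Hence $\Psi(s)\le C(\sqrt{s_0s}+\delta s)$ for $s\ge s_0$. Since $\delta^4\le(\log n)^2/n\le Cs_0$, Lemma C.1 completes the proof. ∎

## Appendix D: Proofs from Section 4

We first construct the function $g$, and then a distribution that produces it. Until the proof of Proposition 4.3, $\gamma$ is the Gaussian prior and $q\ge5$. Let $j=\lceil k\rceil$ and $\kappa=k/j\in[1/2,1]$.

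**The lattices.** For $l\ge1$, set
$$A_l=l^{-6}\,4^{-l(j-k)/k},\qquad b_l=\sum_{i\ge l}A_i,\qquad\Gamma_l=\{b_{l+1}+i2^{-l}A_l:\ i=0,\dots,2^l\}.$$
Thus $\Gamma_l$ is a regular grid on $[b_{l+1},b_l]$. Define
$$\begin{aligned}\psi(w_0,z)={}&(-z)_++(z-b_1w_0)_+\\&+\sum_{l\ge1}\frac{2^{-l}}{l^2}\sum_{b,b'}\Big[(z-bw_0)_+-2\big(z-\tfrac{b+b'}2w_0\big)_++(z-b'w_0)_+\Big],\end{aligned}$$
where the inner sum is over the $2^l$ pairs of neighbours $b<b'$ in $\Gamma_l$. The coefficients are absolutely summable, and each bracket is nonnegative by convexity.

On $[b_{l+1},b_l]$ we have $\psi(1,z)=l^{-2}2^{-l}\operatorname{dist}(z,\Gamma_l)$. Outside $(0,b_1)$ we have $\psi(1,z)=\operatorname{dist}(z,[0,b_1])$. For $w=(w_0,\dots,w_d)$, put
$$\Phi(w)=\sum_{i=1}^j\psi(w_0,w_i)+\sum_{i=j+1}^d|w_i|,\qquad g(w)=|w|-\frac{\Phi(w)}{\max_{\mathbb S}\Phi}.$$
Then $0\le g(w)\le|w|$, and $g(w)=|w|$ on each lattice
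$$\Lambda_l=\{(1,u,0)\in\mathbb R^q:\ u\in\Gamma_l^{\,j}\}.$$

**Lemma D.1.** *The measure $e^{ag(w)}\gamma$ is finite. Its normalization $m_*$ has a finite second moment, and $\mathrm{KL}(m_*\|\gamma)<\infty$.*

**Proof.** On $\mathbb S$ we have $1-g^2\ge c\Phi$. Given $w$, the variable $a$ is $\mathcal N(g(w),1)$ under the tilted measure. By the Gaussian integration in the proof of Lemma 3.1, it suffices to show that $\Phi^{-(d-k)}$ is integrable on $\mathbb S$.

If $w\ne0$ and $\Phi(w)=0$, then $0\le w_i\le b_1w_0$ for $1\le i\le j$, and $w_i=0$ for $i>j$. In particular $w_0>0$. So it is enough to integrate $\Phi(1,u)^{-(d-k)}$ over a bounded box in $\mathbb R^d$. Let $S=\sum_{i\le j}\psi(1,u_i)$, and integrate first over $u_{j+1},\dots,u_d$.

If $j>k$, the result is at most $CS^{-(j-k)}\le C\prod_{i\le j}\psi(1,u_i)^{-(1-\kappa)}$. Moreover,
$$\int_0^{b_1}\psi(1,z)^{-(1-\kappa)}\,dz\le C\sum_lA_l\big(l^{-2}4^{-l}A_l\big)^{-(1-\kappa)}=C\sum_ll^{2-8\kappa}<\infty .$$
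If $j=k$, the result is at most $C\log(2+1/\psi(1,u_1))$. The integral of this over $[0,b_1]$ is at most $C\sum_llA_l<\infty$. In both cases, the singularities at the endpoints are also integrable from outside $[0,b_1]$. ∎

**The distribution.** The function $|w|$ is a constant multiple of $\int_{\mathbb S}\varphi_w(\omega)\,d\omega$, and $\Phi$ is an absolutely summable combination of ReLU functions. So there is a finite signed measure $\tau\ne0$ on $\mathbb S$ with
$$g(w)=\int\varphi_w(x)\,\tau(dx).$$
For a finite signed measure $\rho'$ on the bounded set $\bigcup_l\Lambda_l$, write $h_{\rho'}=\int\varphi_w\,\rho'(dw)$. Define
$$\rho=\sum_ll^{-2}\,\mathrm{Unif}(\Lambda_l),\qquad f_*=f_{m_*}+h_\rho .$$

Let $u^l=(b_{l+1},\dots,b_{l+1})\in\mathbb R^j$. Let $\mu_l$ be the law of
$$x=c_2\,(-b-v\cdot u^l,\ v,\ 0),$$
where $v$ is uniform on the unit sphere of $\mathbb R^j$, and $b$ is independent and uniform on $[-\sqrt jA_l,\sqrt jA_l]$. The constant $c_2=c_2(q)>0$ is chosen so that $|x|\le1$.

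Let $\nu$ be the law of $(X,Y)$, where
$$X\sim\mu:=\frac{|\tau|}{2|\tau|(\mathbb S)}+\frac3{\pi^2}\sum_ll^{-2}\mu_l,\qquad Y=f_*(X)+\lambda\frac{d\tau}{d\mu}(X)+\varepsilon,$$
and $\varepsilon$ is an independent uniform sign. From here on, $\varepsilon$ denotes this label noise, or the vector of its $n$ sample values.

Since $|d\tau/d\mu|\le2|\tau|(\mathbb S)$, the labels are bounded by some $B(q,\lambda)$. With $r=y-f_*(x)$, we have $\nu(r\varphi_w)=\lambda g(w)$ for every $w$.

For a finite nonnegative measure $\tilde\rho$ on $\bigcup_l\Lambda_l$, define
$$\mathcal J(\tilde\rho,\nu')=\mathrm R(f_{m_*}+h_{\tilde\rho},\nu')+\lambda\,\mathrm{KL}(m_*\|\gamma)+\lambda\tilde\rho(g).$$

**Lemma D.2.** *For every such $\tilde\rho$ and every sample, $\inf\mathcal V(\cdot,\nu_n)\le\mathcal J(\tilde\rho,\nu_n)$. Also, $\inf\mathcal V(\cdot,\nu)\ge\mathcal J(\rho,\nu)$.*

**Proof.** For $\omega\in\mathbb S$, the Gaussian measure $\mathcal N(T(1,\omega),I)$ has KL divergence $T^2$ from $\gamma$. Its output is $T^2\varphi_\omega+\mathcal O(T)$, uniformly on the unit ball. For large $T$, let
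$$m_T=\big(1-T^{-2}\tilde\rho(|w|)\big)m_*+T^{-2}\int\mathcal N\big(T(1,w/|w|),I\big)\,|w|\,\tilde\rho(dw).$$
Then $f_{m_T}\to f_{m_*}+h_{\tilde\rho}$ uniformly. By convexity, $\mathrm{KL}(m_T\|\gamma)\le\mathrm{KL}(m_*\|\gamma)+\tilde\rho(|w|)$. Since $|w|=g(w)$ on the lattices, the first claim follows.

For the second, use convexity of $\mathrm R$, and the fact that $m_*$ minimizes $\mathrm{KL}(m\|\gamma)-m(ag)$:
$$\begin{aligned}\mathcal V(m,\nu)&\ge\mathrm R(f_*,\nu)+\nu(rf_*)+\lambda\big[\mathrm{KL}(m\|\gamma)-m(ag)\big]\\&\ge\mathrm R(f_*,\nu)+\nu(rf_*)+\lambda\big[\mathrm{KL}(m_*\|\gamma)-m_*(ag)\big].\end{aligned}$$
The last expression equals $\mathcal J(\rho,\nu)$, because $\nu(rf_*)=\lambda m_*(ag)+\lambda\rho(g)$. ∎

Let $\mathcal S_l$ be the space of signed measures on $\Lambda_l$ that annihilate all affine functions of $u$. Write $|\rho'|_2$ for the Euclidean norm of the weights of $\rho'$.

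**Lemma D.3.** *For $\rho'\in\mathcal S_l$, we have $\|h_{\rho'}\|\ge\eta_l|\rho'|_2$, where $\eta_l^2=c\,l^{-2}A_l^2\,2^{-3l}$.*

**Proof.** For a unit vector $v\in\mathbb R^j$, let
$$T_v(b)=\int\big(v\cdot(u-u^l)-b\big)_+\,\rho'(du).$$
This vanishes for $|b|\ge\sqrt jA_l$, because $\rho'$ annihilates affine functions. Its second derivative is the image of $\rho'$ under $u\mapsto v\cdot(u-u^l)$. Hence its Fourier transform has modulus $s^{-2}|\widehat{\rho'}(sv)|$.

Let $z=2^{-l}A_l$ be the lattice spacing. By Plancherel's theorem, polar coordinates, and Parseval's identity on the lattice,
$$\iint T_v(b)^2\,db\,dv=c\int_{\mathbb R^j}\frac{|\widehat{\rho'}(\zeta)|^2}{|\zeta|^{j+3}}\,d\zeta\ge cz^{j+3}\int_{[-\pi/z,\pi/z]^j}|\widehat{\rho'}(\zeta)|^2\,d\zeta=cz^3|\rho'|_2^2 .$$
Under $\mu_l$ we have $h_{\rho'}(x)=c_2T_v(b)$, and $b$ has density $c/A_l$ on the support of $T_v$. Since $\mu\ge cl^{-2}\mu_l$, the claim follows. ∎

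**Proof of Theorem 4.1.**

*Step 1: reduction to fitting noise.* Let $\rho'$ be a bounded, sample-dependent signed measure on one lattice, with $\rho+\rho'\ge0$. Suppose that, for fixed inputs, $\rho'$ is an odd function of the noise vector $\varepsilon$.

The KL terms cancel in $\mathcal V(\hat m,\nu)-\mathcal V(\hat m,\nu_n)$, so its expectation is the WGE. Also, $\mathcal J(\rho,\nu)=\mathbb E\,\mathcal J(\rho,\nu_n)$. Lemma D.2 and admissibility therefore give
$$\begin{aligned}\mathrm{gen}(\mathfrak m,\nu)+\frac1n&\ge\mathbb E\big[\mathcal J(\rho,\nu_n)-\mathcal J(\rho+\rho',\nu_n)\big]\\&=\mathbb E\Big[\langle\varepsilon,h_{\rho'}\rangle_n-\frac12\|h_{\rho'}\|_n^2\Big].\end{aligned}\tag{14}$$
In the last line, the terms $\lambda\langle d\tau/d\mu,h_{\rho'}\rangle_n$ and $\lambda\rho'(g)$ have mean zero by oddness.

*Step 2: choice of scale.* Put $p=2j+3+4(j-k)/k$. Substituting $j=k$ for even $q$ and $j=k+1/2$ for odd $q$ shows that
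$$j/p=1-\bar\alpha_q\in(0,1/2).$$
Let $M=2^l$ be the largest power of two with $M^p\le n(\log n)^{-20}$. Then $l\le C\log n$, and
$$\frac{M^{2j}}{n\eta_l^2}=\frac{Cl^{14}M^p}n\le C(\log n)^{-6}.\tag{15}$$
For large $n$, the space $\mathcal S_l$ has dimension
$$N_l=(M+1)^j-j-1\ge c\,n^{1-\bar\alpha_q}(\log n)^{-10}.$$

*Step 3: the empirical norm.* Let $e_1,\dots,e_{N_l}$ be an $L^2(\nu)$-orthonormal basis of $\{h_{\rho'}:\rho'\in\mathcal S_l\}$. On the unit ball, $|h_{\rho'}|\le CM^{j/2}|\rho'|_2$. Lemma D.3 thus gives $\sum_ie_i(x)^2\le CM^j/\eta_l^2$.

The expected squared Frobenius distance between the empirical Gram matrix of this basis and the identity is at most
$$\frac1n\,\mathbb E\Big(\sum_ie_i(X)^2\Big)^2\le\frac{CM^jN_l}{n\eta_l^2}.$$
This tends to zero by (15). So for large $n$ there is an event $\Omega$, depending only on the inputs and of probability at least $1/2$, on which
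$$\|h_{\rho'}\|_n\ge\tfrac12\eta_l|\rho'|_2\qquad\text{for all }\rho'\in\mathcal S_l.\tag{16}$$

*Step 4: the perturbation.* On $\Omega$, let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the $N_l$-dimensional space $\{h_{\rho'}:\rho'\in\mathcal S_l\}$. Define $\rho^\varepsilon\in\mathcal S_l$ by requiring $h_{\rho^\varepsilon}=\Pi\varepsilon$ on the sample.

By (16), each weight of $\rho^\varepsilon$ has the form $\langle\varepsilon,v\rangle_n$, where $v$ depends only on the inputs and $\|v\|_n\le2/\eta_l$. By Hoeffding's inequality and (15), its absolute value exceeds $l^{-2}(M+1)^{-j}$ with conditional probability at most
$$2\exp\big(-c\,n\eta_l^2\,l^{-4}M^{-2j}\big)\le2\exp\big(-c(\log n)^2\big).$$
There are at most $Cn$ weights. For large $n$, the conditional probability that any of them exceeds this threshold is at most $1/n$.

Set $\rho'=\rho^\varepsilon$ if $\Omega$ occurs and no weight exceeds the threshold in absolute value. Otherwise set $\rho'=0$. Then $\rho+\rho'\ge0$, and $\rho'$ is odd in $\varepsilon$.

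When $\rho'=\rho^\varepsilon$, the quantity inside the last expectation in (14) is $\|\Pi\varepsilon\|_n^2/2$. On $\Omega$, $\|\Pi\varepsilon\|_n^2$ has conditional mean $N_l/n$ and is at most $1$. Therefore
$$\mathrm{gen}(\mathfrak m,\nu)\ge\frac{N_l-1}{4n}-\frac1n\ge c\,n^{-\bar\alpha_q}(\log n)^{-10}.\qquad∎$$

**Proof of Corollary 4.2.** The Gibbs measure for $U_\delta$ exists by Theorem 3.2(i). It minimizes $\mathcal V(m,\nu_n)+\lambda\delta\,m(|\theta|^{10})$, where $\mathcal V$ is the objective with the Gaussian prior.

Fix $n$. For $m\in\mathcal M$, the values $\mathcal V(m,\nu_n)$ are uniformly Lipschitz functions of the sample, which ranges over a compact set. Conditioning a given $m$ on a growing ball changes $\mathcal V(m,\nu_n)$ by $o(1)$, uniformly in the sample. So there is a finite family of compactly supported measures that contains a $1/(2n)$-minimizer for every sample.

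Choose $\delta_n$ so that $\lambda\delta_nm(|\theta|^{10})\le1/(2n)$ on this family. For $\delta\le\delta_n$, the Gibbs measure for $U_\delta$ is then admissible for the Gaussian objective, and Theorem 4.1 applies. ∎

**Proof of Proposition 4.3.** Almost surely, no two inputs are parallel. The functions $w\mapsto\varphi_w(X_i)$ then have kinks on distinct hyperplanes, so they are linearly independent. Hence some finite sum $\sum_bc_b\varphi_{w_b}$ interpolates the values $Y_i-f_\gamma(X_i)$.

Let $m_T$ give weight $|c_b|T^{-2}$ to the uniform measure on the unit ball centred at $T(\operatorname{sign}c_b,w_b)$, for each $b$, and give the remaining weight to $\gamma$. As $T\to\infty$, we have $f_{m_T}(X_i)\to Y_i$.

Because $U$ is subquadratic, each of these uniform measures has KL divergence $o(T^2)$ from $\gamma$. By convexity, $\mathrm{KL}(m_T\|\gamma)\to0$. Thus $\inf\mathcal V(\cdot,\nu_n)=0$, and every admissible map has training risk at most $1/n$. Every predictor has population risk at least $1/2$. ∎
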